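# Lower Bounds for Mixed Model and Bayesian Penalized Spline Smoothing with Arbitrary Knots and Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Kauermann, Krivobokova & Fahrmeir (2009) obtain the squared error rate $n^{-(2q+2)/(2q+3)}$ for generalized penalized splines of degree $q$ with equidistant knots and one variance component. We ask whether other knots and local variances can improve this rate when the overall variance is left to the likelihood or to a hyperprior. We consider truncated polynomials of degree $q\ge1$, a quasi-uniform design, and normal, binary or Poisson responses with canonical link and known dispersion. The true function is bounded, and its derivative of order $q+1$ is continuous and nonzero on some interval.

First, within any family of knots and variances of moderate entropy, solutions of the penalized quasi likelihood equation for the overall variance gain at most a constant factor in the error of the fitted means. Secondly, if knots and variances may depend on the data in any way, the gain is at most $\exp\{C(\log n\log\log n)^{1/2}\}$. An example with normal responses gains $\exp\{c(\log n)^{1/2}\}$. Thirdly, with a flat prior on the polynomial part and an inverse Gamma or half-Cauchy prior for the overall scale, no prior on knots and local variances makes the posterior concentrate at a faster rate. This last bound holds for every data set with a proper posterior.

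## 1 Introduction

Penalized splines (Eilers & Marx, 1996) owe much of their popularity to the fact that the penalty can be read as a normal distribution for the spline coefficients. The amount of smoothing is then a variance, which can be estimated in a mixed model or given a prior. Kauermann, Krivobokova & Fahrmeir (2009), henceforth KKF, study this approach for responses from an exponential family. With truncated polynomials of degree $q$ and about $n^{1/(2q+3)}$ equidistant knots, they obtain a mean squared error of order

$$n^{-(2q+2)/(2q+3)}. \tag{1.1}$$

They then connect the estimate to penalized quasi likelihood (PQL) and to a fully Bayesian model with an inverse Gamma prior. Huang & Su (2021) give upper bounds for many more combinations of knots and penalties, and Bach & Klein (2026) give upper bounds for posterior concentration.

There is reason to hope for more than (1.1) if the true function is very smooth. With dense knots and a suitable deterministic penalty, the order $n^{-(4q+4)/(4q+5)}$ is available at interior points (Li & Ruppert, 2008; Wang, Du & Shen, 2013). Relaxing the penalty near the boundary removes the boundary effect (Oehlert, 1992). Locally varying penalties are also widely used. They have been fitted by cross validation (Ruppert & Carroll, 2000), in mixed models (Krivobokova, Crainiceanu & Kauermann, 2008) and with local shrinkage priors (Lang & Brezger, 2004; Faulkner & Minin, 2018).

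For a penalty of fixed shape, it is known that the likelihood does not exploit additional smoothness. This goes back to Wahba (1985), and Krivobokova (2013) treats penalized splines. The results closest to ours are those of Szabó, van der Vaart & van Zanten (2013), who find the same barrier for a rescaled Gaussian series prior in white noise, and of Rousseau & Szabó (2017), who treat further models. Lower bounds for particular Gaussian and heavy tailed priors are given by Castillo (2008) and Agapiou, Castillo & Egels (2025). These bounds use the spectrum or the small ball probabilities of a specified prior. They do not say whether a better choice of knots and variances, possibly learned from the data, can remove the barrier.

We show that it cannot, under the design and smoothness assumptions of Section 2. The single PQL equation for the overall variance forces the exponent in (1.1), even if all knots and relative variances are chosen with knowledge of the data and of the true function. Such unrestricted choice can gain a factor of order $\exp\{(\log n)^{1/2+o(1)}\}$ and no more. For families of moderate entropy only a constant can be gained. The Bayesian bound needs no restriction on the prior for knots and relative variances, and no prior mass condition. It requires only that doubling all variances is not much less probable a priori. All lower bounds hold at each individual true function.

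Section 2 introduces the model and two lemmas. Section 3 treats the mixed model and Section 4 the Bayesian model. Section 5 concludes, and the longer proofs are collected in the Appendix.

## 2 Generalized P-Splines with Arbitrary Knots

Let $y_1,\dots,y_n$ be independent with densities proportional to $\exp[y\eta(x_i)-b\{\eta(x_i)\}]$, where $b(z)$ is $z^2/2$, $\log(1+e^z)$ or $e^z$. These are the normal model with unit variance, the binary model and the Poisson model. Write $\mu_i=b'\{\eta(x_i)\}$, $w_i=b''\{\eta(x_i)\}$ and $\varepsilon=y-\mu$. Fix $q\ge1$ and put

$$m=q+1,\qquad N=n^{1/(2m+1)},\qquad L=\log n,$$

so that (1.1) equals $N/n$. We assume the following.

**(A1)** The design is $0=x_0<x_1<\dots<x_n=1$, with $n(x_i-x_{i-1})$ bounded away from zero and infinity.

**(A2)** The function $\eta$ is bounded. On some interval it is $m$ times continuously differentiable with $\eta^{(m)}\neq0$.

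Every $\eta\in C^m[0,1]$ other than a polynomial of degree at most $q$ satisfies (A2). Positive constants $c,C$ may depend on $q$, $\eta$, $b$ and the bounds in (A1), but never on knots or variances. Throughout, $n$ is sufficiently large and "polynomial" means degree at most $q$. Inside norms and matrix products a function stands for its vector of values at $x_1,\dots,x_n$, and $|\cdot|$ is the Euclidean norm.

A *configuration* is a measure $\nu=\sum_{j=1}^k\sigma_j^2\delta_{\tau_j}$ with any number $k\ge0$ of distinct knots $\tau_j\in(0,1)$ and any variances $\sigma_j^2>0$. Its splines and its penalty are

$$f(x)=\sum_{j=0}^q\beta_j\frac{x^j}{j!}+\sum_{j=1}^ku_j\frac{(x-\tau_j)_+^q}{q!},\qquad J(f)=\sum_{j=1}^k\frac{u_j^2}{\sigma_j^2}.$$

In matrix form $f=\mathbf X\beta+\mathbf Zu=\mathbf P\theta$ and $J(f)=\theta^T\mathbf D\theta$. KKF take equidistant knots and equal variances.

The estimate $\hat\eta$ maximizes $l(f)-J(f)/2$, where $l(f)=\sum_i[y_if(x_i)-b\{f(x_i)\}]$. Let $\hat\mu=b'(\hat\eta)$, $\hat w=b''(\hat\eta)$ and $r=\hat\mu-\mu$. In all three models

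$$|\hat w_i-w_i|\le|r_i|,\qquad \min\{|\hat\eta(x_i)-\eta(x_i)|,1\}\le C|r_i|. \tag{2.1}$$

With $J(\cdot,\cdot)$ denoting the bilinear form of the penalty, the score equations are

$$(y-\hat\mu)^Tg=J(\hat\eta,g)\quad\text{for all splines } g. \tag{2.2}$$

For $\xi\in\mathbb R^n$ define $G_\xi(t)=\sum_i\xi_i(x_i-t)_+^q/q!$. Then (2.2) gives

$$\hat u_j=\sigma_j^2\,G_{\varepsilon-r}(\tau_j),\qquad J(\hat\eta)=\int G_{\varepsilon-r}^2\,d\nu. \tag{2.3}$$

For positive weights $v$ and $\mathbf V=\operatorname{diag}(v)$, the symmetric smoother matrix is

$$\mathbf S_\nu(v)=\mathbf V^{1/2}\mathbf P(\mathbf P^T\mathbf V\mathbf P+\mathbf D)^{-1}\mathbf P^T\mathbf V^{1/2}.$$

Its eigenvalues lie in $[0,1]$.

We describe a configuration by counting the intervals on which it allows substantial flexibility. Dyadic intervals are taken open on the left. Put $s(\ell)=(n\ell^{2m-1})^{1/2}$. An interval $I$ of length $\ell$ is *heavy* if $s(\ell)^2\nu(I)\ge1$, and *light* otherwise.

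Fix dyadic lengths $\ell_*\in[1/N,2/N)$ and $\ell_0\in[C_0/n,2C_0/n)$. Here $C_0\ge1$ is so large that an interval of length $\ell\ge\ell_0$ contains between $cn\ell$ and $Cn\ell$ design points. Let $H_*$ be the number of heavy dyadic intervals of length $\ell_*$, and $H$ the number of those of length at least $\ell_0$.

**Lemma 1** Assume (A1) and fix $v_->0$ and $v_+>0$, on which the constants may depend. For every configuration:

(a) if all $v_i\ge v_-$, then $\operatorname{tr}\{\mathbf S_\nu(v)^2\}\ge cH_*$;

(b) for all positive weights, $\operatorname{tr}\mathbf S_\nu(v)\le C(1+H)+\#\{i:v_i>v_+\}$.

**Lemma 2** Under (A1) and (A2), every configuration and each of its splines $g$ satisfy

$$\sum_{i=1}^n\min[\{g(x_i)-\eta(x_i)\}^2,1]+J(g)+H_*\ge cN.$$

Both lemmas are proved in Section A.1. By Lemma 2, a very accurate spline must have a large penalty or many heavy intervals. The next two sections show that either alternative causes a large error once the overall variance is learned from the data.

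## 3 Lower Bounds in the Mixed Model

### 3.1 The Likelihood Equation

Regard the $u_j$ as independent $N(0,\sigma_j^2)$ variables, and write $\sigma_j^2=\sigma^2a_j$. In their Section 3.3, KKF estimate $\sigma^2$ by differentiating the Laplace approximation with the weights $\hat{\mathbf W}=\operatorname{diag}(\hat w)$ held fixed. With unequal variances their equation becomes

$$J(\hat\eta)=df,\qquad df=\operatorname{tr}\left[\{\mathbf Z^T\hat{\mathbf W}\mathbf Z+\operatorname{diag}(\sigma_j^{-2})\}^{-1}\mathbf Z^T\hat{\mathbf W}\mathbf Z\right]. \tag{3.1}$$

For normal responses this is the exact likelihood equation. Adding the $m$ unpenalized columns $\mathbf X$ increases a smoother matrix by a positive semidefinite matrix of rank at most $m$. Hence $\operatorname{tr}\mathbf S_\nu(\hat w)-m\le df\le\operatorname{tr}\mathbf S_\nu(\hat w)$.

We call $\nu$ *likelihood tuned* for the data $y$ if $\hat\eta$ exists and

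$$J(\hat\eta)\le\operatorname{tr}\mathbf S_\nu(\hat w). \tag{3.2}$$

This covers every root of (3.1), every root of its REML version with $df=\operatorname{tr}\mathbf S_\nu(\hat w)-m$, and the boundary solution $\nu=0$. It places no condition on how the knots and the $a_j$ were obtained.

### 3.2 Families of Moderate Complexity

Suppose first that the configuration is selected from a nonrandom family $\mathcal V_n$ with the following property.

**(A3)** For some $0<a<1/(2q+3)$, the set $\{\mathbf S_\nu(w):\nu\in\mathcal V_n\}$ has a $1/n$-net in operator norm with at most $\exp(n^a)$ elements.

**Theorem 1** Under (A1) to (A3) there is $c>0$ such that, with probability tending to one, every likelihood tuned $\nu\in\mathcal V_n$ satisfies

$$n^{-1}|\hat\mu-\mu|^2\ge c\,n^{-(2q+2)/(2q+3)}.$$

*Proof.* Write $\mathbf W=\operatorname{diag}(w)$, $\mathbf S=\mathbf S_\nu(w)$, $T=\operatorname{tr}\mathbf S^2$, $z=\mathbf W^{-1/2}\varepsilon$ and $\tilde r=\mathbf W^{-1/2}r$. Let $\psi$ be the spline minimizing $|z-\mathbf W^{1/2}\psi|^2+J(\psi)$. Then $\mathbf W^{1/2}\psi=\mathbf Sz$ and $J(\psi)=z^T\mathbf Sz-|\mathbf Sz|^2$. By (2.2), $J(\hat\eta,\psi)=(z-\tilde r)^T\mathbf Sz$. For $g=\hat\eta-\psi$ we therefore have the exact identity

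$$|\tilde r-\mathbf Sz|^2+J(g)=|\tilde r|^2+J(\hat\eta)-z^T\mathbf Sz. \tag{3.3}$$

The function $v\mapsto\operatorname{tr}\mathbf S_\nu(v)=m+k-\operatorname{tr}\{\mathbf D(\mathbf P^T\mathbf V\mathbf P+\mathbf D)^{-1}\}$ is concave, because matrix inversion is convex. Its $i$th partial derivative at $w$ lies in $[0,S_{ii}/w_i]$. Since $\sum_iS_{ii}^2\le T$, (3.2) and (2.1) give

$$J(\hat\eta)\le\operatorname{tr}\mathbf S+C|r|T^{1/2}. \tag{3.4}$$

We next use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). If $z'$ has independent centred components bounded by $K$, then for every matrix $\mathbf A$ and $x>0$,

$$P\left\{|z'^T\mathbf Az'-E(z'^T\mathbf Az')|>CK^2(\|\mathbf A\|_Fx^{1/2}+\|\mathbf A\|x)\right\}\le2e^{-x}.$$

Obtain $z'$ by truncating the $z_i$ at $L^2$ and centring. The $z_i$ are uniformly subexponential. Thus the variances change by at most $n^{-2}$, and $|z-z'|\le n^{-2}$ with probability tending to one.

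Apply the inequality with $x=2n^a$ to each matrix in the net and to its square. Passing from the net to the whole family costs $O(L^4)$. With probability tending to one, uniformly in $\mathcal V_n$,

$$z^T\mathbf Sz\ge\operatorname{tr}\mathbf S-\delta,\qquad|\mathbf Sz|^2\ge T-\delta,\qquad\delta=T/8+CL^8n^a. \tag{3.5}$$

Insert (3.4) and (3.5) into (3.3), and use $|\tilde r-\mathbf Sz|^2\ge|\mathbf Sz|^2/2-|\tilde r|^2$. This yields

$$\tfrac14|\mathbf Sz|^2+\tfrac14T+J(g)\le2|\tilde r|^2+C|r|T^{1/2}+\tfrac54\delta,$$

and hence $|\mathbf Sz|^2+T+J(g)\le C|r|^2+o(N)$. Finally apply Lemma 2 to $g$. By (2.1) and Lemma 1(a),

$$cN\le C\{|r|^2+|\mathbf Sz|^2+J(g)+T\}\le C|r|^2+o(N).\qquad\square$$

**Remarks**

1. For normal and binary responses $|\hat\mu-\mu|\le|\hat\eta-\eta|$, so the bounds of this section also hold on the link scale. For Poisson responses the same is true of fits bounded above by a constant.

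2. Let $0<a'<a$. Assumption (A3) holds if the knots come from a list of $\exp(n^{a'})$ arbitrary knot sets and
$$\log\sigma_j^2=\log\sigma^2+\sum_{i\le n^{a'}}\gamma_i\phi_i(\tau_j),$$
with given functions $|\phi_i|\le1$, coefficients $|\gamma_i|\le n$ and unrestricted $\sigma^2$. To see this, note that $\mathbf S$ increases in each variance and that $\partial\mathbf S/\partial\log\sigma^2=\mathbf S-\mathbf S^2$. Changing all log variances by at most $\delta$ thus changes $\mathbf S$ by at most $\delta/4$ in norm, so a grid of polynomial size suffices for each $\gamma_i$. When only $\sigma^2$ varies, the change in norm is at most the change in trace, so $O(n^2)$ values of $\sigma^2$ suffice.

### 3.3 Unrestricted Knots and Variances

Without (A3) the bounds (3.5) can fail, since knots can be placed where the noise happens to be small. The exponent nevertheless remains the same.

**Theorem 2** Under (A1) and (A2) there is $C<\infty$ such that, with probability tending to one, every likelihood tuned configuration satisfies

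$$n^{-1}|\hat\mu-\mu|^2\ge n^{-(2q+2)/(2q+3)}\exp\{-C(\log n\,\log\log n)^{1/2}\}.$$

The last factor cannot be replaced by a constant, or even by a power of $\log n$.

**Theorem 3** Let the responses be normal, let $x_i=i/n$, and let $\eta\not\equiv0$ be infinitely differentiable with support in $(0,1/2)$. There are $c>0$ and a configuration depending only on the data which, with probability tending to one, solves (3.1) exactly and satisfies

$$n^{-1}|\hat\mu-\mu|^2\le n^{-(2q+2)/(2q+3)}\exp\{-c(\log n)^{1/2}\}.$$

The proofs are given in Sections A.2 and A.3.

**Remarks**

3. Theorem 2 rests on (2.3). If the penalty does not exceed the degrees of freedom, the integrated residual $G_{\varepsilon-r}$ must come close to zero in many heavy intervals. An integrated random walk rarely does so by itself, and the fit has to pay for the additional near zeros through $|r|^2$. Theorem 3 shows that the price per zero becomes very small when the zeros are arranged like a Cantor set.

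## 4 Lower Bounds for Bayesian P-Spline Smoothing

We now give $\beta$ a flat prior and let $\varphi_\nu$ be the density of independent $u_j\sim N(0,\sigma_j^2)$. For a set $\mathcal B$ of functions define

$$p(y,\mathcal B\mid\nu)=\int_{\{f\in\mathcal B\}}e^{l(f)}\varphi_\nu(u)\,d\beta\,du,$$

and write $p(y\mid\nu)$ for the unrestricted integral. The configuration has a prior $\pi$, which may depend on $n$ and may be improper. Our only requirement concerns the overall scale.

**(A4)** For all measurable $F\ge0$, $\int F(2\nu)\,\pi(d\nu)\le A\int F(\nu)\,\pi(d\nu)$.

Suppose that $\nu=\sigma^2\nu'$, where $\nu'$ has any distribution and $\sigma^2$ is independent of it with density $p_0$. Then (A4) holds if $p_0(t/2)\le2Ap_0(t)$ for all $t$. The inverse Gamma prior $IG(a_u,b_u)$ used by KKF has $A=2^{a_u}$, whatever the value of $b_u$. A half-Cauchy prior on $\sigma$ has $A=2^{1/2}$, whatever its scale. Random knots, horseshoe variances and dependent local variances can all be placed in $\nu'$.

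**Theorem 4** Under (A1) and (A2) there are $c_1,c_2>0$ and $n_0$ with the following property. Let

$$\mathcal B=\left\{f:\ n^{-1}|f-\eta|^2+n^{-1}|b'(f)-\mu|^2\le c_1n^{-(2q+2)/(2q+3)}\right\}.$$

For $n\ge n_0$, every data vector $y$ and every configuration $\nu$,

$$p(y,\mathcal B\mid\nu)\le e^{-c_2N}\,p(y\mid2\nu). \tag{4.1}$$

Consequently, under (A4) and whenever the posterior is proper,

$$P(f\in\mathcal B\mid y)\le A\exp\{-c_2n^{1/(2q+3)}\}.$$

*Proof.* Put $\rho=c_1N$ and $B=2+2\sup_x|b'\{\eta(x)\}|$, and define

$$\Phi(\theta)=l(f)+\tfrac B2|f-\eta|^2,\qquad\Psi(\theta)=B|f-\eta|^2+\tfrac12J(f).$$

Let $\theta_*$, with spline $f_*$, minimize $\Psi$. Then

$$\Psi(\theta)=\Psi_*+(\theta-\theta_*)^T\mathbf F(\theta-\theta_*),\qquad\mathbf F=B\mathbf P^T\mathbf P+\mathbf D/2.$$

With $\kappa=(2\pi)^{(m+k)/2}\varphi_\nu(0)$ and $\theta_2\sim N(\theta_*,\mathbf F^{-1})$ we obtain

$$p(y\mid2\nu)=2^{-k/2}\varphi_\nu(0)\int e^{\Phi-\Psi/2}d\theta=\kappa\,2^{-k/2}e^{-\Psi_*/2}(\det\mathbf F)^{-1/2}Ee^{\Phi(\theta_2)}. \tag{4.2}$$

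On $\mathcal B$ we have $l-J/2\le\Phi-\Psi+B\rho/2$, and also $|f-f_*|^2\le2\rho+2\Psi_*/B$. Adding $B/8$ times the second inequality to the first gives

$$l-J/2\le\Phi+B\rho-\tfrac34\Psi_*-\tfrac12(\theta-\theta_*)^T\mathbf F_1(\theta-\theta_*),\qquad\mathbf F_1=2\mathbf F+\tfrac B4\mathbf P^T\mathbf P.$$

Hence, with $\theta_1\sim N(\theta_*,\mathbf F_1^{-1})$,

$$p(y,\mathcal B\mid\nu)\le\kappa\,e^{B\rho-3\Psi_*/4}(\det\mathbf F_1)^{-1/2}E\{e^{\Phi(\theta_1)}1_{\mathcal B}(\theta_1)\}. \tag{4.3}$$

The two normal distributions have the same mean. We may therefore write $\theta_2=\theta_1+\zeta$ with an independent $\zeta\sim N(0,\mathbf F^{-1}-\mathbf F_1^{-1})$. The matrix $\mathbf S=B\mathbf P\mathbf F^{-1}\mathbf P^T$ is the smoother $\mathbf S_\nu$ with all weights equal to $2B$. Thus $\gamma_i=(\mathbf P\zeta)_i$ has variance $v_i\le S_{ii}/B\le1$. For every real $z$,

$$Eb(z+\gamma_i)-b(z)\le v_i\left[B/2+\{b'(z)-\mu_i\}^2\right].$$

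In the normal and binary models this follows from $b''\le1$. In the Poisson model the left side is $e^z(e^{v_i/2}-1)\le v_ie^z$, and $e^z\le\mu_i+1+(e^z-\mu_i)^2$.

The data enter $\Phi$ only through a linear term, whose mean is unchanged by adding $\zeta$. It follows that $E\Phi(\theta+\zeta)\ge\Phi(\theta)-\rho$ on $\mathcal B$. By Jensen's inequality, the expectation in (4.3) is at most $e^\rho$ times that in (4.2).

Moreover $\det\mathbf F_1=2^{m+k}\det\mathbf F\,\det(\mathbf I+\mathbf S/8)$, and $\log\det(\mathbf I+\mathbf S/8)\ge\operatorname{tr}\mathbf S/9$. Therefore

$$p(y,\mathcal B\mid\nu)\le\exp\left\{(B+1)\rho-\Psi_*/4-\operatorname{tr}\mathbf S/18\right\}p(y\mid2\nu).$$

Lemma 1(a) and Lemma 2, applied to $f_*$, give $\Psi_*/4+\operatorname{tr}\mathbf S/18\ge cN$. Taking $c_1$ small proves (4.1). Integration with respect to $\pi$ and (A4) give the posterior bound. $\square$

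**Remarks**

4. For normal and binary responses, the second term in the definition of $\mathcal B$ is at most the first. It can be dropped after halving $c_1$.

5. Let $\hat\nu$ maximize $p(y\mid\nu)$ over any family that is closed under doubling. Then $p(y\mid2\hat\nu)\le p(y\mid\hat\nu)$. By (4.1), the empirical Bayes posterior, if proper, gives $\mathcal B$ mass at most $e^{-c_2N}$. No entropy condition is needed, and the gain of Theorem 3 does not occur.

## 5 Conclusion

The rate obtained by KKF is a barrier for the mixed model and Bayesian methods considered here, at every function satisfying (A2). Moving the knots or adapting the variances cannot improve its exponent. A faster power of $n$ requires a higher order of penalty or a different treatment of the overall variance.

Our results concern penalties on the jumps of the $q$th derivative. For equidistant knots these correspond to differences of order $q+1$ of the B-spline coefficients, and lower order differences are not covered. Section 3 treats the PQL equation, without the derivative of the weights. Theorem 4 concerns the posterior distribution rather than its mean, and (A4) excludes light tailed priors on the overall variance. A factor $(\log\log n)^{1/2}$ remains between the exponents in Theorems 2 and 3.

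## A Technical Details

### A.1 Proofs of Lemmas 1 and 2

Projecting out the polynomial part shows that the eigenvalues of $\mathbf S_\nu(v)$ are $1$, with multiplicity $m$, and the numbers $\lambda/(1+\lambda)$. Here $\lambda$ runs through the eigenvalues of the quadratic form

$$\int G_\xi^2\,d\nu\quad\text{relative to}\quad\sum_i\xi_i^2/v_i\quad\text{on}\quad\{\xi:\mathbf X^T\xi=0\}. \tag{A.1}$$

*Proof of Lemma 1(a).* Let $\ell=\ell_*$, and let $I$ be a heavy dyadic interval of this length. Suppose that $I-2\ell$ and $I+2j\ell$, $j=1,\dots,m$, lie in $(0,1]$. Choose between $cn\ell$ and $Cn\ell$ disjoint tuples $t_0<\dots<t_m$ of design points, with one point in each of these intervals. Let $\xi$ represent the sum of their $m$th divided differences. Then $\mathbf X^T\xi=0$ and $|\xi|^2\le Cn\ell^{1-2m}$. Also $G_\xi$ vanishes outside the convex hull of the $m+1$ intervals.

At $t\in I$, each tuple contributes

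$$\frac{(t-t_0)^q}{q!\prod_{j\ge1}(t_j-t_0)}\ge c/\ell$$

to $G_\xi(t)$. Thus $G_\xi\ge cn$ on $I$, and $\int G_\xi^2d\nu\ge cn\ell^{1-2m}\ge c|\xi|^2$.

At least $cH_*-C$ heavy intervals can be chosen with disjoint hulls inside $(0,1]$. Their vectors are orthogonal for both forms in (A.1), so that many eigenvalues exceed a positive constant. Since also $\operatorname{tr}\mathbf S_\nu(v)^2\ge m$, the claim follows. $\square$

*Proof of Lemma 1(b).* We use an adaptive partition in the manner of Birman & Solomyak (1967). Starting from $(0,1]$, repeatedly bisect every heavy interval longer than $\ell_0$. This leaves at most $H+1$ intervals, each of them light or of length $\ell_0$.

Require $\xi$ to vanish on the heavy intervals of this partition and at all $i$ with $v_i>v_+$. On each light interval require it to be orthogonal to the polynomials. These are at most $C(1+H)+\#\{i:v_i>v_+\}$ linear constraints.

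Under these constraints, $G_\xi$ on an interval of the partition depends only on the components of $\xi$ in that interval. The trace of the restricted form (A.1) is therefore at most

$$\sum_{I\text{ light}}v_+\,Cn|I|\,|I|^{2q}\nu(I)\le C(1+H).$$

Eigenvalue interlacing and $\lambda/(1+\lambda)\le\min(1,\lambda)$ complete the proof. $\square$

*Proof of Lemma 2.* Let $\ell=\ell_*$, so that $n\ell^{2m+1}\ge1$. By (A2) there are at least $cN$ dyadic intervals of this length on which $|\eta^{(m)}|\ge c$. Each heavy one contributes one to $H_*$.

Let $I$ be a light one, and let $J_I$ be the part of $J(g)$ from knots in $I$. Choose at least $cn\ell$ disjoint $(m+1)$-tuples of design points in $I$, with gaps at least $c\ell$ within each tuple. Their divided differences have coefficients of order $\ell^{-m}$. Each divided difference of $\eta$ has modulus at least $c$, while that of $g$ has modulus at most

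$$C\ell^{-1}\sum_{\tau_j\in I}|u_j|\le C\ell^{-1}\{\nu(I)J_I\}^{1/2}\le CJ_I^{1/2}.$$

So either $J_I\ge c$, or every tuple contains a point at which $|g-\eta|\ge c\ell^m$. In the second case $I$ contributes at least $cn\ell^{2m+1}\ge c$ to the first sum of the lemma. Summing over the intervals gives the result. $\square$

### A.2 Proof of Theorem 2

By Bernstein's inequality and a union bound, with probability tending to one,

$$\Big|\sum_{i=i_1}^{i_2}\varepsilon_i\Big|\le L^2(i_2-i_1+1)^{1/2}\quad\text{for all }i_1\le i_2. \tag{A.2}$$

Let $\Lambda$ be the smallest power of two exceeding $\exp\{(L\log L)^{1/2}\}$. Given $\xi$, call a dyadic interval of length $\ell$ *marked* if it contains a point $t$ with $|G_\xi(t)|\le Ls(\ell)$.

**Lemma 3** With probability tending to one, for all $e\in\mathbb R^n$ and all dyadic $\ell\in[\ell_0,1]$, at most $\Lambda^C(1+|e|^2)$ intervals of length $\ell$ are marked for $\xi=\varepsilon-e$.

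*Proof.* We work on the event (A.2). Write $\xi_I$ for the restriction of $\xi$ to the design points in $I$. On $I$, the difference $G_\xi-G_{\xi_I}$ is a polynomial. If $|I|\ge\ell_0$, summation by parts and the Cauchy–Schwarz inequality give

$$|G_{\varepsilon_I}|\le CL^2s(|I|),\qquad|G_{e_I}|\le C|e_I|\,s(|I|)\quad\text{on } I. \tag{A.3}$$

*Step 1.* Fix $\ell$ and $e$. Call a dyadic interval *crowded* if it contains at least $2m$ marked intervals of length $\ell$. We claim that a crowded interval $I$ of length $d$ with $|e_I|\le1$ satisfies

$$\sup_I|G_\xi|\le CL^2s(d). \tag{A.4}$$

There are $m$ points in $I$, at least $\ell$ apart, at which $|G_\xi|\le Ls(\ell)$. For $j\le q$, a $j$th divided difference of $G_\xi$ at these points is bounded by $CLs(\ell)\ell^{-j}\le CLs(d)d^{-j}$. It is also a weighted average of $G_\xi^{(j)}/j!$ over $I$.

The derivative $G_\xi^{(q)}(t)=(-1)^q\sum_{x_i>t}\xi_i$ oscillates on $I$ by at most $CL^2(nd)^{1/2}=CL^2s(d)d^{-q}$. Descending from $j=q$ to $j=0$ now gives $|G_\xi^{(j)}|\le CL^2s(d)d^{-j}$ on $I$. This proves (A.4).

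*Step 2.* We show that the following event, which does not involve $e$, has probability tending to one. For every dyadic $d\in[\Lambda^2/n,1/\Lambda]$, every dyadic interval $I$ of length $\Lambda d$ and every polynomial $p$,

$$\#\{t\in I\cap d\mathbb Z:\ |G_{\varepsilon_I}(t)-p(t)|\le L^3s(d)\}\le L^9. \tag{A.5}$$

Suppose that (A.5) fails. Then (A.3) and interpolation at $m$ grid points give $\sup_I|p|\le CL^3\Lambda^{2m}s(d)\le ns(d)$. We may therefore replace $p$ by a member of a fixed net with at most $(3n)^m$ elements, at the price of doubling the threshold. Among the points counted in (A.5) we can select $K=\lceil L\rceil$ points $t_1>\dots>t_K$ with gaps $t_{j-1}-t_j=g_jd$, where the integers $g_j$ lie in $[L^7,\Lambda]$.

Now fix $d$, $I$, the member $p$ of the net and these points. Condition on the $\varepsilon_i$ with $x_i>t_{j-1}$, which determine $G_{\varepsilon_I}$ at $t_1,\dots,t_{j-1}$. Then $G_{\varepsilon_I}(t_j)$ is a constant plus a sum of independent variables. This sum has standard deviation at least $cs(g_jd)\ge cg_j^{3/2}s(d)$, because $q\ge1$. Its Lyapunov ratio is at most $C(ng_jd)^{-1/2}$. By the Berry–Esseen theorem, the conditional probability of $|G_{\varepsilon_I}(t_j)-p(t_j)|\le2L^3s(d)$ is at most

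$$CL^3g_j^{-3/2}+C\Lambda^{-1}g_j^{-1/2}.$$

The sum of this bound over $L^7\le g_j\le\Lambda$ is at most $CL^{-1/2}$. There are at most $n^C$ choices of $(d,I,p,t_1)$. Hence the probability that (A.2) holds and (A.5) fails is at most $n^C(CL^{-1/2})^{K-1}$, which tends to zero.

*Step 3.* If $\ell>\Lambda^{-2}$ there is nothing to prove. Otherwise consider the tree of dyadic intervals of lengths $\Lambda^{-j}$, $0\le j\le j_*$, where $j_*$ is the largest $j$ with $\Lambda^{-j}\ge\Lambda^2\ell$.

Let $I$ have children of length $d$, and suppose that $|e_I|^2\le\Lambda^{1-2m}$. Then $|G_{e_I}|\le Cs(d)$ on $I$ by (A.3). By (A.4), $G_{\varepsilon_I}$ is within $CL^2s(d)$ of one common polynomial at the right endpoints of all crowded children. By (A.5), $I$ has at most $L^9$ crowded children.

On each level, at most $\Lambda^{2m-1}|e|^2$ intervals violate the bound on $|e_I|^2$. The parent of a crowded interval is crowded. The number $n_j$ of crowded intervals on level $j$ thus satisfies

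$$n_0\le1,\qquad n_{j+1}\le L^9n_j+\Lambda^{2m}|e|^2.$$

Since $j_*\le L/\log\Lambda$, we have $L^{9j_*}\le\Lambda^9$. Hence $n_j\le2\Lambda^{2m+9}(1+|e|^2)$ for all $j\le j_*$.

A marked interval lies either in a crowded interval of level $j_*$, or in a largest interval of the tree that is not crowded. An interval of the first kind contains fewer than $\Lambda^3$ marked intervals. One of the second kind contains fewer than $2m$, and is the root or a child of a crowded interval. The total is therefore at most $\Lambda^3n_{j_*}+2m(1+\Lambda\sum_jn_j)\le\Lambda^C(1+|e|^2)$. $\square$

We now prove Theorem 2 on the event of Lemma 3. Let $\nu$ be likelihood tuned. Choose the dyadic length $\ell\ge\ell_0$ with the largest number $H'$ of heavy intervals, so that $H_*\le H'$ and $H\le CLH'$. Apply Lemma 1(b) with $v=\hat w$ and $v_+=1+\sup_xb''\{\eta(x)\}$. By (2.1) at most $|r|^2$ weights exceed $v_+$, and (3.2) gives

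$$J(\hat\eta)\le CL(1+|r|^2+H'). \tag{A.6}$$

Suppose that $H'\ge1+|r|^2$, and take $\xi=\varepsilon-r$. By (2.3), each heavy interval of length $\ell$ that is not marked contributes at least $L^2$ to $J(\hat\eta)$. By (A.6) there are at most $CH'/L\le H'/2$ of these. At least $H'/2$ intervals are therefore marked, and Lemma 3 gives $H'\le\Lambda^C(1+|r|^2)$. This inequality is trivial if $H'<1+|r|^2$.

Lemma 2 for $g=\hat\eta$, together with (2.1) and (A.6), now yields

$$cN\le C|r|^2+J(\hat\eta)+H'\le\Lambda^C(1+|r|^2).$$

Since $\Lambda=n^{o(1)}$, this implies $|r|^2\ge N\Lambda^{-C}$ with a larger $C$. $\square$

### A.3 Proof of Theorem 3

A *cut* is a group of $m$ distinct knots between two neighbouring design points. If its coefficients are unpenalized, an arbitrary polynomial can be added to the fit on its right, so that the two sides are fitted separately. We place a cut after $x_{\lfloor n/2\rfloor}$ and leave it unpenalized until Step 3. Put

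$$R=\lfloor c_0L^{1/2}\rfloor,\qquad Q=4^{mR},\qquad M=\lceil N2^{-R/2}\rceil,\qquad d_j=Q^{R+1-j},$$

with $c_0$ so small that $d_0\le n^{1/2}$.

*Step 1: the right half.* Here $y=\varepsilon$. Define the *energy* of a block of consecutive indices as the squared norm of the least squares polynomial fit to $\varepsilon$ on that block. For a fixed block of at least $m$ indices it has a $\chi^2_m$ distribution. It is thus at most $2^{-R}$ with probability at least $c2^{-mR/2}=cQ^{-1/4}$.

Since $nR\exp(-cQ^{1/4})\to0$, the following holds with probability tending to one. For each $1\le j\le R$, every run of $Q^{1/2}$ adjacent blocks of length $d_j$ contains a block of energy at most $2^{-R}$. We assume this and (A.2).

Start with $M$ cuts dividing the right half into nearly equal segments, each longer than $d_0$. In round $j=1,\dots,R$, inspect the $Q^{1/2}$ blocks of length $d_j$ immediately to the right of each cut inside this half. Choose the first one of energy at most $2^{-R}$, and replace the cut by two cuts at the ends of that block.

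In all later rounds together, an end of a segment created in round $j\ge0$ moves by at most

$$\sum_{i>j}Q^{1/2}d_i\le2Q^{-1/2}d_j.$$

The segment therefore keeps at least $d_j/2$ indices, and the cuts stay in order. At the end there are $M2^R$ cuts.

A polynomial of unit norm on a segment of $d\ge m$ indices has supremum and total variation at most $Cd^{-1/2}$ on the concentric segment of triple length. Summation by parts and (A.2) show that every segment has energy at most $CL^4$. For a segment created in a round $j\ge1$, apply the same argument to the indices that were later added or removed. Its final energy is at most

$$C(2^{-R/2}+L^2Q^{-1/4})^2\le C2^{-R}.$$

The total energy of all segments is thus at most $CML^4$.

Give all knots of these cuts a common variance $\omega$. The smoother on the right half is a symmetric contraction whose range consists of piecewise polynomials on the segments. Its squared error is therefore at most $CML^4$ for every $\omega$. By the spectral description in Section A.1, its trace increases from $m$ to $m(M2^R+1)$ as $\omega$ goes from $0$ to $\infty$, and the penalty of the fit tends to zero at both ends.

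*Step 2: the left half.* Put a knot at each design point, with variance $\sigma^2=n^{-2}h^{-2m}$, where $h=2^{R/(8m)}/N$. Heavy intervals of length at least $\ell_0$ have length at least $h/2$. Lemma 1(b), applied on this half, shows that its smoother $\mathbf S$ has trace at most $C/h$.

Let the vector $\Delta_j$ represent the $m$th forward difference at $x_j$. Then $G_{\Delta_j}=n^{-q}B_j$, where the $B_j$ are the B-splines of degree $q$ on the design grid, normalized to sum to one. Set

$$\xi=n^{q-1}\sigma^{-2}\sum_j\eta^{(m)}(x_j)\Delta_j.$$

This vector is supported in the left half and is orthogonal to the polynomials. Its entries are $O(h^{2m})$, and uniformly in $t$,

$$\sigma^2G_\xi(t)=n^{-1}\{\eta^{(m)}(t)+O(n^{-1})\}.$$

Let $g$ be the spline with $\beta=0$ and $u_j=\sigma^2G_\xi(x_j)$. Comparison with Taylor's formula for $\eta$ gives $g-\eta=O(n^{-1})$ uniformly. Moreover $J(g)$ is of exact order $nh^{2m}=N2^{R/4}$. By the score equations, $g$ is the fit to the data $g+\xi$.

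Now write $y=(g+\xi)+(\eta-g-\xi)+\varepsilon$. For any data vector $v$, the squared norm of its fit plus the penalty of that fit equals $v^T\mathbf Sv$. For the second term this is at most $C(n^{-1}+nh^{4m})=o(1)$, and for the third it is $O_p(1/h)$. The fit to $y$ thus has squared error $O_p(1/h)$ and penalty $\{1+o_p(1)\}J(g)$.

*Step 3: solving (3.1).* We have

$$1/h\ll N2^{R/4}\ll M2^R.$$

With probability tending to one, the combined fit therefore has $J(\hat\eta)-\operatorname{tr}\mathbf S_\nu>m$ for some small $\omega_1$, and $J(\hat\eta)-\operatorname{tr}\mathbf S_\nu<-2m$ for some large $\omega_2$.

Give the middle cut a finite variance. As this variance grows, the fit, penalty and trace converge uniformly on $[\omega_1,\omega_2]$ to those considered above. Take it so large that both inequalities persist and the fit changes by at most one in norm. Since $df$ is continuous in $\omega$ and lies between $\operatorname{tr}\mathbf S_\nu-m$ and $\operatorname{tr}\mathbf S_\nu$, some $\omega\in[\omega_1,\omega_2]$ solves (3.1). All these choices depend only on $y$. The resulting fit satisfies

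$$|\hat\mu-\mu|^2=O_p\left(N2^{-R/(8m)}+NL^42^{-R/2}\right).$$

For small $c>0$ this is at most $N\exp(-cL^{1/2})$ with probability tending to one. $\square$
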